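# Modified Histograms and the Limits of Equivariance in Information Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven coordinate system makes a modified histogram affine equivariant, so that a linear mixing of the variables does not affect its error. We determine how far this property can be pushed. Let $G$ be any group of measurable nonsingular transformations of $\mathbb R^d$ which contains the translations and the dilations. No continuity is assumed. If $G$ consists of birational maps of bounded degree, we construct a $G$-equivariant modified histogram. It is consistent in information divergence, almost surely and in expectation, for every density at finite divergence from a product of Cauchy densities. For every other $G$, each $G$-equivariant estimate has infinite divergence almost surely, whatever the density and the sample size. The only groups of the first kind which contain all similarities are the similarity, affine, Möbius and projective groups. In particular, projective equivariance is the only strengthening of affine equivariance that is compatible with a finite divergence.

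## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations from an unknown density $f$ on $\mathbb R^d$. An *estimate* is a Borel map $F$ from $(\mathbb R^d)^n$ to the set of densities, endowed with the $L_1$ distance. We measure the error of $f_n=F(X_1,\dots,X_n)$ by the information divergence
$$D(f,f_n)=\int f\log\frac f{f_n},$$
which is infinite unless $f\ll f_n$.

The modified histograms of Barron, Györfi and van der Meulen (1992) were designed for this loss. Given a reference density $g$ and a partition into $m$ cells of equal $g$-probability, they set
$$f_n(y)=\frac{n\mu_n(A(y))+1}{n/m+1}\,g(y),\tag{1.1}$$
where $\mu_n$ is the empirical measure and $A(y)$ is the cell containing $y$. Berlinet and Rouvière (2005) took for $g$ a product density and for the partition the grid of its marginal quantiles. With $\ell$ intervals on each axis, their Theorem 2.1 reads
$$D(f,g)<\infty,\quad \ell\to\infty,\quad \ell^d/n\to0\quad\Longrightarrow\quad D(f,f_n)\to0\ \text{ a.s. and in expectation.}\tag{1.2}$$
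They observed that a fixed grid performs poorly on correlated data. Their remedy was to draw the grid in the data-driven coordinate system of Chaudhuri and Sengupta (1993), which makes it affine equivariant. They proved consistency conditionally on that system, assuming that $f$ is at finite divergence from the resulting random reference density.

Dependence between variables is often nonlinear. It is therefore natural to ask which other distortions of the data can be neutralized, by this device or by any other.

By a *transformation* we mean a Borel bijection $T$ between two conull subsets of $\mathbb R^d$ such that $T$ and $T^{-1}$ preserve null sets. Transformations which agree almost everywhere (a.e.) are identified. We write $T_*f$ for the density of $T(X_1)$, and $Tx=(Tx_1,\dots,Tx_n)$ for a sample $x$. We call $T$ a *symmetry* of $F$ if
$$F(Tx)=T_*F(x)\qquad\text{for a.e. }x\in(\mathbb R^d)^n.$$
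The estimate is *$G$-equivariant* if each element of the group $G$ is a symmetry. The law of its error is then the same under $f$ and under $T_*f$, for all $T\in G$.

A transformation is *birational* if both it and its inverse have the form $(P_1/P_0,\dots,P_d/P_0)$ with real polynomials $P_j$. Its *degree* is the least possible value of $\max_j\deg P_j$. *Dilations* are the maps $y\mapsto sy$, $s>0$. Our main result, Corollary 3.1, is that the following properties are equivalent for any group $G$ containing the translations and the dilations:

- some $G$-equivariant estimate has finite divergence with positive probability, for one density and one sample size;
- $G$ consists of birational maps of bounded degree;
- some $G$-equivariant modified histogram is consistent in information divergence, a.s. and in expectation, for every density at finite divergence from the product Cauchy density.

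Earlier work that we know of starts from a prescribed group. Eaton (1989) gives the general theory of equivariant procedures, and Klebanov (2018) imposes affine equivariance on kernel estimates. Möbius and projective equivariance appear in parametric models (McCullagh (1996), Tyler (1987)) and in shape analysis (Mardia and Patrangenaru (2005)). Here the group is the unknown. Its elements are only measurable, and their regularity has to be deduced from the existence of a single estimate.

Section 2 constructs the estimator. Section 3 proves the converse, with an explicit bound on the degree. Section 4 lists the possible groups for estimates which respect rotations, or changes of units and of the order of the variables.

## 2 Construction of the estimator

We use the following facts on semialgebraic sets (van den Dries (1998), Chapters 2, 4 and 6). Sets defined from them by first-order formulas are semialgebraic. The dimension of a family is at most that of its base plus the largest dimension of a fibre, and projections do not increase dimension. Finally, one can choose semialgebraically a point in each nonempty fibre of a semialgebraic family, and a representative in each class of a semialgebraic equivalence relation.

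**Definition 2.1** *A coordinate system for a group $G$ is a map $\alpha$ from a conull subset of $(\mathbb R^d)^{n_0}$ to a set of birational maps of bounded degree, such that the coefficients of $\alpha(x)^{-1}$ are semialgebraic functions of $x$ and, for each $T\in G$,*
$$\alpha(Tx)=T\circ\alpha(x)\qquad\text{for a.e. }x.$$

This is a moving frame in the sense of Fels and Olver (1999), and we obtain it by their method of choosing a cross-section.

### 2.1 Birational coordinate systems

We first pass to a Zariski closure. Blanc and Furter (2013) give a general theory of such closures, but an elementary version is enough here.

**Lemma 2.1** *Let $G$ be a group of birational maps of degree at most $k$. Then $G$ is contained in a group $\hat G$ of birational maps of degree at most $dk$ with the following property: the tuples $w=(P_0,\dots,P_d)$ of degree at most $dk$ which represent elements $T_w$ of $\hat G$ form a semialgebraic set $W$.*

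**Proof.** Call *relation* a polynomial $Q(x,y)$ in $x,y\in(\mathbb R^d)^r$, for any $r$, such that the rational function $Q(x,Tx)$ vanishes for all $T\in G$. Let $\hat G$ be the set of birational maps which satisfy all relations.

Exchanging $x$ and $y$ preserves relations, so $\hat G$ is stable under inversion. Let $Q$ be a relation. For $S\in G$, the function $Q(x,Sy)$ becomes a relation once its denominators are cleared. Hence $G\hat G\subset\hat G$. It follows that, for $T\in\hat G$, the function $Q(T^{-1}x,y)$ also becomes a relation. Hence $\hat GT\subset\hat G$, and $\hat G$ is a group.

For $T\in G$ and each $j$, the functions $z^\beta$ and $z^\beta T_j(z)$, $|\beta|\le k$, are linearly dependent. This amounts to the vanishing of the determinant of their values at $2\binom{d+k}k$ arbitrary points, which is a relation. Thus each coordinate of an element of $\hat G$ is a quotient of polynomials of degree at most $k$, and the element has degree at most $dk$.

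The existence of a rational inverse of $T_w$ of degree at most $dk$ is a first-order condition on $w$. The relations impose polynomial equations on $w$, and finitely many suffice by Hilbert's basis theorem. So $W$ is semialgebraic. ■

**Theorem 2.1** *Every group of birational maps of bounded degree has a coordinate system.*

**Proof.** Say that $T\in\hat G$ *moves* the sample $x$ to the sample $x'$ if $Tx=x'$ and the denominators of $T$ and $T^{-1}$, written in lowest terms, vanish at no point of $x$ and $x'$ respectively. Every representation of a rational map is a polynomial multiple of the one in lowest terms. It is therefore enough that some representations have this property. Consequently moves can be composed and inverted, and the existence of a move from $x$ to $x'$ is a semialgebraic equivalence relation.

Take $n_0>\dim W$. If $T_w$ is not the identity, the equations $P_j(z)=z_jP_0(z)$, $1\le j\le d$, define a set $Z_w\subset\mathbb R^d$ of dimension at most $d-1$. The union of the sets $Z_w^{n_0}$ has dimension at most
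$$\dim W+n_0(d-1)<n_0d.$$
Thus the set $\Omega$ of samples of size $n_0$ which only the identity moves to themselves is conull. It is semialgebraic and is a union of equivalence classes.

Choose a semialgebraic representative $s(x)$ of the class of $x\in\Omega$. Let $\alpha(x)$ be the unique element of $\hat G$ which moves $s(x)$ to $x$. Coefficients of $\alpha(x)^{-1}$ can be chosen semialgebraically. A given $T\in\hat G$ moves a.e. $x$ to $Tx$. For such $x$ we have $s(Tx)=s(x)$, and uniqueness gives $\alpha(Tx)=T\circ\alpha(x)$. ■

### 2.2 Equivariant modified histograms

From here on the reference density is
$$g(y)=\prod_{j=1}^d\frac1{\pi(1+y_j^2)}.\tag{2.1}$$
The condition $D(f,g)<\infty$ holds as soon as $\int f\log^+f$ and $\mathbf E\log(1+|X_1|)$ are finite. Given a coordinate system and $n_0+n$ observations, we proceed as follows.

- Compute $\alpha=\alpha(X_1,\dots,X_{n_0})$ and put $g_\alpha=\alpha_*g$.
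- Let $\ell=\lfloor n^{1/(d+1)}\rfloor$. Cut each axis at the Cauchy quantiles of orders $i/\ell$, which gives $m=\ell^d$ boxes.
- Take as cells the images of these boxes by $\alpha$. Each has $g_\alpha$-probability $1/m$.
- With $\mu_n$ the empirical measure of the last $n$ observations, set
$$f_n(y)=\frac{n\mu_n(A(y))+1}{n/m+1}\,g_\alpha(y).\tag{2.2}$$

The next lemma shows that no assumption on the random density $g_\alpha$ is needed.

**Lemma 2.2** *There is a constant $C$, depending only on the coordinate system, such that $\mathbf E\,D(f,g_\alpha)\le C\,(1+D(f,g))$ for every density $f$.*

**Proof.** For $z=(x,y)\in(\mathbb R^d)^{n_0}\times\mathbb R^d$ let
$$\Psi(z)=\max\{1,\;g(y)/g_{\alpha(x)}(y)\}.$$
This function is finite and semialgebraic on a conull semialgebraic set. Its graph lies in an algebraic hypersurface, so $\sum_{j\le J}a_j(z)\Psi(z)^j=0$ for some polynomials $a_j$, with $J\ge1$ and $a_J\not\equiv0$. Cauchy's bound on roots gives $\Psi\le\sum_{j\le J}|a_j|/|a_J|$ a.e.

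Let $a$ be a nonzero polynomial in independent Cauchy variables. For small $t>0$, both $|a|^t$ and $|a|^{-t}$ are integrable. The first assertion is clear. For the second, factor $a=c\prod_{i\le e}(z_1-\zeta_i)$ as a polynomial in the first variable. When $te<1$, Hölder's inequality bounds the integral of $\prod_i|z_1-\zeta_i|^{-t}$ uniformly in the complex roots $\zeta_i$. The leading coefficient $c$ is a nonzero polynomial in fewer variables, and we conclude by induction.

By the Cauchy–Schwarz inequality, $I=\int\Psi^t\,g^{\otimes(n_0+1)}$ is finite for some $t>0$. The variational formula for $D$ then gives
$$t\,\mathbf E\log\Psi(X_1,\dots,X_{n_0+1})\le(n_0+1)D(f,g)+\log I.$$
Since $\mathbf E\,D(f,g_\alpha)\le D(f,g)+\mathbf E\log\Psi$, the lemma follows. ■

**Theorem 2.2** *Let $G$ be a group of birational maps of bounded degree, and let $f_n$ be defined by (2.2) from a coordinate system for $G$. Then $f_n$ is $G$-equivariant. If $D(f,g)<\infty$, then*
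$$\lim_{n\to\infty}D(f,f_n)=0\ \text{ a.s.}\qquad\text{and}\qquad\lim_{n\to\infty}\mathbf E\,D(f,f_n)=0.$$

**Proof.** We have $f_n=\alpha_*\tilde f_n$, where $\tilde f_n$ is the estimate (1.1) computed on the quantile grid from the points $\alpha^{-1}X_i$, $i>n_0$. Applying $T\in G$ to the data replaces $\alpha$ by $T\circ\alpha$ and leaves these points unchanged. This proves equivariance.

Condition on the first $n_0$ observations. The transformed points are independent with density $\tilde f=\alpha^{-1}_*f$. Moreover $D(f,f_n)=D(\tilde f,\tilde f_n)$, and $D(\tilde f,g)=D(f,g_\alpha)$ is a.s. finite by Lemma 2.2. By (1.2), both $D(f,f_n)$ and its conditional expectation tend to zero a.s.

It remains to dominate the conditional expectation. For a cell $A$, put $p_A=\int_Af$ and $N_A=n\mu_n(A)$. Summing over the cells with $p_A>0$,
$$D(f,f_n)=D(f,g_\alpha)-\sum_Ap_A\log(mp_A)+\sum_Ap_A\log\frac{(n+m)p_A}{N_A+1}.$$
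The first sum is nonnegative. As $N_A$ is conditionally binomial, the conditional mean of $1/(N_A+1)$ is at most $1/((n+1)p_A)$. By Jensen's inequality and $m\le n$, the second sum has conditional mean at most $\log2$. The bound $D(f,g_\alpha)+\log2$ is integrable by Lemma 2.2, so dominated convergence applies. ■

### 2.3 Two examples

*Projective maps.* These are the birational maps of degree one. They are given by invertible matrices acting on the homogeneous coordinates $\hat y=(1,y)$. Take $n_0=d+2$, solve $\hat x_{d+2}=\sum_{i\le d+1}c_i\hat x_i$, and let $\alpha(x)$ be the projective map with matrix
$$[\,c_1\hat x_1,\dots,c_{d+1}\hat x_{d+1}\,].$$
This is the classical projective frame. If $T$ has matrix $B$, replacing $x$ by $Tx$ multiplies the displayed matrix on the left by $B$, up to a scalar. Thus $\alpha$ is a coordinate system. It uses one more observation than the affine one.

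*Polynomial dependence.* In the plane, fix $k\ge1$ and consider the maps
$$(u,v)\mapsto(au+b,\;cv+P(u)),\qquad ac\neq0,\quad\deg P\le k.\tag{2.3}$$
Given $k+2$ points $(u_i,v_i)$, let $L$ be the interpolation polynomial through the first $k+1$, and let $\rho=v_{k+2}-L(u_{k+2})$. A coordinate system is
$$\alpha(u,v)=(u',\;\rho v+L(u')),\qquad u'=u_1+(u_2-u_1)u.$$
The error of (2.2) is then unaffected by adding to the second variable any polynomial of degree at most $k$ in the first.

## 3 Symmetries of an estimate

The map $T\mapsto T_*$ identifies the group $\mathcal T$ of all transformations with the group of positive linear isometries of $L_1=L_1(\mathbb R^d)$ onto itself (Lamperti (1958)). In particular $|T_*u|=T_*|u|$. We write $T_j\to T$ when $T_{j*}u\to T_*u$ for every $u\in L_1$. This makes $\mathcal T$ a Polish group.

Let $\gamma$ be the standard normal density. We use the same letter for a density and for its measure. If $T_j\to T$, then
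$$\gamma^{\otimes n}(T_j^{-1}C\,\triangle\,T^{-1}C)\to0\qquad\text{for each Borel set }C\subset(\mathbb R^d)^n.\tag{3.1}$$
Indeed, the convergence extends from tensor products to all of $L_1((\mathbb R^d)^n)$. It then suffices to apply it to the restrictions of $\gamma^{\otimes n}$ to $T^{-1}C$ and to its complement.

By (3.1), $F\circ T_j\to F\circ T$ in probability for any estimate $F$. Hence the symmetries of $F$ form a closed subgroup of $\mathcal T$. We shall show that this group is locally compact, then that it is a Lie group, and finally that its elements are rational. A density is called *positive* if it is positive a.e.

### 3.1 Reduction to positive estimates

**Lemma 3.1** *Let $F$ be an estimate from $n$ observations which is equivariant under translations and dilations. Assume that $\mathbf P\{D(f,f_n)<\infty\}>0$ for some density $f$. Then there is an estimate $F^+$ from $n$ observations whose values are positive densities and which has every symmetry of $F$.*

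**Proof.** For a density $p$, let $Rp=\int F(x)\,p^{\otimes n}(x)\,dx$ be the mean of the estimate under $p$. The map $R$ is continuous and commutes with the symmetries of $F$. The same is true of the map $p\mapsto p^+$ defined by
$$p_0=p,\qquad p_{k+1}=\tfrac12(p_k+Rp_k),\qquad p^+=\sum_{k\ge0}2^{-k-1}p_k.$$
We show that $p^+$ is always positive. Then $F^+(x)=F(x)^+$ has the required properties.

Call a set $S$ *absorbing* if $F(x)$ vanishes outside $S$ for a.e. $x\in S^n$. The sets $S_k=\{p_k>0\}$ increase, and $F(x)$ vanishes outside $S_{k+1}$ for a.e. $x\in S_k^n$. Thus $S=\{p^+>0\}$ is absorbing. By equivariance, so is $S_{a,s}=(S-a)/s$ for all $a\in\mathbb R^d$ and $s>0$. Put
$$\phi(a,s)=\int_{S_{a,s}}f,\qquad B=\{x:f\ll F(x)\},\qquad b=f^{\otimes n}(B)>0.$$
If $\phi(a,s)>1-b/n$, then $B\cap S_{a,s}^n$ has positive measure. So $f$ is absolutely continuous with respect to a density vanishing outside $S_{a,s}$, and $\phi(a,s)=1$.

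The continuous function $\phi$ therefore omits the interval $(1-b/n,1)$. If $a$ is a Lebesgue density point of $S$, then $\phi(a,s)\to1$ as $s\to0$. By connectedness $\phi\equiv1$. Integrating $1-\phi(a,1)$ over $a$ shows that the complement of $S$ is null. ■

### 3.2 Local compactness

A *sublattice* of $L_1$ is a linear subspace which is stable under $u\mapsto|u|$.

**Lemma 3.2** *A closed sublattice $L$ which contains all translates of a positive density $p$ is equal to $L_1$.*

**Proof.** The space $L$ contains all translates of the convolution $r=p*\gamma$, which is continuous and everywhere positive. The quotients $v=u/r$, $u\in L$, form a closed sublattice $L'$ of $L_1(r\,dy)$ containing the constants. The sets whose indicators belong to $L'$ form a $\sigma$-field $\mathcal A$. Each $v\in L'$ is $\mathcal A$-measurable, because
$$\mathbf 1_{\{v>t\}}=\lim_j\min\{1,\,j\max(v-t,0)\}.$$

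In particular the functions $y\mapsto r(y+a)/r(y)$, $a\in\mathbb Q^d$, are $\mathcal A$-measurable. Suppose that they all agree at $y$ and $y'$. Then $r(y+\cdot)=c\,r(y'+\cdot)$, and integration gives $c=1$. Since a density cannot be periodic, $y=y'$. A countable family of Borel functions which separates points generates the Borel $\sigma$-field. Hence $L'$ contains all indicators, and $L=L_1$. ■

The first part of the next lemma is in the spirit of Furstenberg's (1976) lemma on stabilizers of measures. The second follows the Steinhaus–Weil argument.

**Lemma 3.3** *Let $F$ be an estimate with positive values, and assume that its group of symmetries $\Gamma$ contains the translations.*

*(i) If $T_j\in\Gamma$ and $T_{j*}p\to q$, where $p$ and $q$ are positive densities, then $(T_j)$ has a subsequence converging in $\Gamma$.*

*(ii) The group $\Gamma$ is locally compact.*

**Proof.** Let $\nu_p$ be the law of $F(X_1,\dots,X_n)$ when the observations have density $p$. For positive $p$ these laws are equivalent, so they have a common support $Y\subset L_1$. For $T\in\Gamma$, the isometry $T_*$ carries $\nu_p$ to $\nu_{T_*p}$, and therefore preserves $Y$. In particular, $Y$ contains a positive density together with its translates.

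(i) The laws $\nu_j=\nu_{T_{j*}p}$ converge to $\nu_q$ in total variation. Fix $u\in Y$ and $\varepsilon>0$. Let $b>0$ be the $\nu_p$-measure of the ball of radius $\varepsilon$ about $u$. The ball of radius $\varepsilon$ about $T_{j*}u$ then has $\nu_j$-measure $b$.

Choose a compact set $K\subset L_1$ with $\nu_q(K)>1-b/2$. For large $j$ we have $\nu_j(K)>1-b$, so this ball meets $K$. As $\varepsilon$ is arbitrary, the sequence $(T_{j*}u)$ is totally bounded.

By a diagonal argument, a subsequence of $(T_{j*})$ converges on a countable dense subset of $Y$, and hence on $Y$. The functions at which it converges form a closed sublattice, which is $L_1$ by Lemma 3.2. Since $T_{j*}^{-1}q\to p$, the inverses also converge along a further subsequence. The two limits are mutually inverse positive isometries. So this subsequence converges in $\mathcal T$, and its limit lies in the closed subgroup $\Gamma$.

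(ii) The positive densities form a Borel subset of $L_1$. We can thus find a compact set $K$ of positive densities with $\nu_\gamma(K)>0$. Let $C=F^{-1}(K)$. By (3.1),
$$U=\{T\in\Gamma:\gamma^{\otimes n}(C\cap T^{-1}C)>0\}$$
is a neighbourhood of the identity.

Let $(T_j)$ be a sequence in $U$. By equivariance there are $p_j\in K$ with $T_{j*}p_j\in K$. Along a subsequence, $p_j\to p\in K$ and $T_{j*}p_j\to q\in K$. Since the $T_{j*}$ are isometries, $T_{j*}p\to q$. By (i), $U$ is relatively compact. ■

### 3.3 Smoothness and rationality

We need three classical results.

- **(A)** A locally compact group has an open subgroup $\Gamma'$ with a compact normal subgroup $K$ such that $\Gamma'/K$ is a Lie group. This is the Gleason–Yamabe theorem; see Tao (2014).
- **(B)** Let a second countable locally compact group act continuously, modulo null sets, on a standard measure space. The action is isomorphic, modulo null sets, to an everywhere defined Borel action on a standard Borel space with a quasi-invariant measure (Mackey (1962)). The orbits of such an action are Borel and its stabilizers are closed (Zimmer (1984), Section 2.1).
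- **(C)** Consider two such Borel actions, the first with a quasi-invariant measure. A Borel map between them which commutes a.e. with each group element agrees a.e. with a map that is exactly equivariant on an invariant conull set (Zimmer (1984), Proposition B.5).

**Lemma 3.4** *The group $\Gamma$ of Lemma 3.3 is a Lie group. It acts smoothly on a manifold $M$ containing $\mathbb R^d$ as an open conull subset, and this action agrees a.e. with the given one.*

**Proof.** Take $\Gamma'$ and $K$ as in (A). The translations $\tau_a$ form a connected group, so they belong to $\Gamma'$ and normalize $K$. The elements of $L_1$ fixed by $K$ therefore form a translation invariant closed sublattice. It contains the positive density $\int_KT_*\gamma\,dT$, where $dT$ is the Haar probability. By Lemma 3.2, $K$ fixes all of $L_1$. So $K$ is trivial and $\Gamma$ is a Lie group.

Let $\theta:\mathbb R^d\to Z$ be the isomorphism given by (B). We have $\theta(y+a)=\tau_a\theta(y)$ for a.e. $(y,a)$. By Fubini's theorem there is $z_0\in Z$ such that $\theta(y)=\tau_yz_0$ for a.e. $y$. We redefine $\theta$ by this formula for every $y$.

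The $\Gamma$-orbit of $z_0$ is conull. We may thus replace $Z$ by the manifold $M=\Gamma/H$, where $H$ is the stabilizer of $z_0$. The measure on $M$ is quasi-invariant, so it has the null sets of a smooth positive measure.

The orbit map $\theta:\mathbb R^d\to M$ is smooth and has constant rank. It is injective, since otherwise it would be periodic and could not be injective on a conull set. So $\theta$ is an injective immersion. Its image is conull, which forces $\dim M=d$. Hence $\theta$ is an open embedding. ■

We can now prove the main theorem. The step from polynomial vector fields to rational maps uses a device which goes back to Koecher (1969); see also Isaev and Kaup (2012).

**Theorem 3.1** *Let $F$ be an estimate from $n$ observations which is equivariant under translations and dilations. Assume that $\mathbf P\{D(f,f_n)<\infty\}>0$ for some density $f$. Then every symmetry of $F$ agrees a.e. with a birational map of degree at most $d^2(n+d)$.*

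**Proof.** By Lemma 3.1 we may assume that $F$ has positive values. Let $\Gamma$ and $M$ be as in Lemma 3.4, and put $r=\dim\Gamma$. The infinitesimal generators of the action restrict to a Lie algebra $\mathfrak g$ of smooth vector fields on $\mathbb R^d$, of dimension $r$. It contains the constant fields $\partial_i$ and the Euler field $E=\sum_iy_i\partial_i$.

*The fields are polynomial.* The operator $\operatorname{ad}\partial_i$ differentiates the components of a field with respect to $y_i$. Since $[E,\partial_i]=-\partial_i$, it maps the generalized eigenspace of $\operatorname{ad}E$ in $\mathfrak g\otimes\mathbb C$ for an eigenvalue $\lambda$ into the one for $\lambda-1$. There are at most $r$ eigenvalues, so any product of $r$ such operators vanishes on $\mathfrak g$. Every field in $\mathfrak g$ is thus polynomial, of degree less than $r$.

*The symmetries are rational.* Let $T\in\Gamma$. It is a diffeomorphism on the open conull set $\mathbb R^d\cap T^{-1}(\mathbb R^d)$. Write $T'$ for its Jacobian matrix. On this set, the pull-back
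$$(T^*\xi)(y)=T'(y)^{-1}\xi(Ty)$$
of any $\xi\in\mathfrak g$ coincides with an element of $\mathfrak g$. Let $\Xi$ be the matrix with columns $T^*\partial_1,\dots,T^*\partial_d$, and let $\eta=T^*E$. Then $\Xi=(T')^{-1}$ and $\eta=(T')^{-1}T$, so that
$$T(y)=\Xi(y)^{-1}\eta(y).$$
By Cramer's rule, $T$ is rational of degree at most $dr$. The same holds for $T^{-1}$.

*The dimension is bounded.* By (C), we may take $F$ exactly equivariant on an invariant conull subset of $M^n$. For a.e. sample $x$, the stabilizer $\Gamma_x$ then fixes the positive density $F(x)$. It is compact by Lemma 3.3 (i).

A smooth action of a compact group can be linearized near a fixed point. An element of $\Gamma_x$ with $T'(x_1)=I$ is therefore the identity near $x_1$, and, being rational, everywhere. So $\Gamma_x$ embeds as a compact subgroup of $GL_d(\mathbb R)$ and has dimension at most $d(d-1)/2$. The orbit of $x$ has dimension at most $nd$. Hence
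$$r\le nd+d(d-1)/2\le d(n+d).\qquad\blacksquare$$

**Corollary 3.1** *Let $G$ be a group of transformations which contains the translations and the dilations. The following are equivalent.*

*(i) For some $n$ and some density $f$, there is a $G$-equivariant estimate such that $\mathbf P\{D(f,f_n)<\infty\}>0$.*

*(ii) $G$ consists of birational maps of bounded degree.*

*(iii) There is a sequence of $G$-equivariant modified histograms such that $D(f,f_n)\to0$ a.s. and in expectation whenever $D(f,g)<\infty$, with $g$ as in (2.1).*

**Proof.** Theorem 3.1 shows that (i) implies (ii). Theorems 2.1 and 2.2 show that (ii) implies (iii). Taking $f=g$ shows that (iii) implies (i). ■

## 4 Selection of the group

Multivariate estimates usually respect either rotations, or changes of units and of the order of the variables. In both cases the groups allowed by Corollary 3.1 can be listed. We use the following notation.

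- Sim is the group of similarities $y\mapsto sOy+a$, with $s>0$ and $O$ orthogonal.
- Aff and Proj are the affine and projective groups.
- Möb is the Möbius group, generated by Sim and the inversion $y\mapsto y/|y|^2$.
- Diag is generated by the permutations of the coordinates and the invertible affine maps of a single coordinate.
- Frac is generated by the same permutations and the invertible maps $y_i\mapsto(ay_i+b)/(cy_i+e)$ of a single coordinate.

For $d=1$ these reduce to two groups. The Lie algebra computation below is classical (Lie and Cartan; see Kobayashi and Nagano (1964)), and is included for completeness.

**Theorem 4.1** *Let $G$ be a group of transformations.*

*(i) If $G\supset\mathrm{Sim}$, the conditions of Corollary 3.1 hold if and only if $G$ is one of* Sim, Möb, Aff, Proj.

*(ii) If $G\supset\mathrm{Diag}$, they hold if and only if $G$ is one of* Diag, Frac, Aff, Proj.

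**Proof.** The listed groups have bounded degree. Conversely, assume the conditions of Corollary 3.1. By Lemmas 3.1 and 3.4, $G$ lies in a Lie group $\Gamma$ as above. An arcwise connected subgroup of a Lie group is an analytic subgroup (Yamabe (1950)). Let $\mathfrak h$ be the Lie algebra of the arc component of the identity in $G$.

Then $\mathfrak h$ is a finite-dimensional algebra of polynomial fields, and is invariant under pull-back by $G$. The flows of its elements belong to $G$; being rational, they are determined by their restrictions to any open set. Since $E\in\mathfrak h$, we have $\mathfrak h=\bigoplus_j\mathfrak h_j$, where $\mathfrak h_j$ consists of homogeneous fields of degree $j$. We regard $\mathfrak h_1$ as a space of matrices. The algebra $\mathfrak h$ is stable under differentiation and translation. In particular $\xi'(y)\in\mathfrak h_1$ for all $\xi\in\mathfrak h$ and all $y$.

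In case (i), $\mathfrak h_1$ contains the scalar and the skew-symmetric matrices. The orthogonal group acts irreducibly on the symmetric matrices of trace zero, so $\mathfrak h_1$ contains either nothing more or all matrices. In case (ii), $\mathfrak h_1$ contains the diagonal matrices and is invariant under diagonal and permutation matrices, which gives the same alternative. This leaves three possibilities, the first of which covers $d=1$. In each we show that $\mathfrak h_j=0$ for $j\ge3$, and that $\mathfrak h_2$ is either zero or one specified space.

*(a) $\mathfrak h_1$ consists of the diagonal matrices.* Each component $\xi_i$ depends on $y_i$ only. By invariance under diagonal matrices, $\mathfrak h$ is spanned by fields $y_i^j\partial_i$. We have
$$[y_i^2\partial_i,\;y_i^j\partial_i]=(j-2)\,y_i^{j+1}\partial_i,\tag{4.1}$$
so finite dimension forces $j\le2$. Using permutations, $\mathfrak h_2$ is zero or is spanned by all the $y_i^2\partial_i$.

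*(b) $d\ge2$, and $\mathfrak h_1$ is spanned by the scalar and skew-symmetric matrices.* The fields in $\mathfrak h$ are conformal. For $d\ge3$, the infinitesimal form of Liouville's theorem says that they have degree at most two, with quadratic part $2\langle b,y\rangle y-|y|^2b$. For $d=2$ they are holomorphic polynomials, and the complex form of (4.1) gives the same conclusion. By rotation invariance, the set of vectors $b$ that occur is $\{0\}$ or $\mathbb R^d$.

*(c) $d\ge2$, and $\mathfrak h_1$ consists of all matrices.* Then $G\supset\mathrm{Aff}$. Suppose that $\xi\in\mathfrak h_j$, $j\ge2$, and that $\xi(v)\notin\mathbb Rv$ for some $v$. After a linear change of variables, the monomial field $y_1^j\partial_2$ occurs in $\xi$. No other monomial field has the same weight under the diagonal matrices, so it belongs to $\mathfrak h$. Differentiating, we get $y_1^2\partial_2\in\mathfrak h$. Composing its flow with a transposition shows that $G$ contains the Hénon map
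$$(y_1,y_2,\dots)\mapsto(y_2+y_1^2,\;y_1,\dots).$$
Its $k$-th iterate has degree $2^k$, which is a contradiction.

Hence each $\xi\in\mathfrak h_j$, $j\ge2$, has the form $hE$ with $h$ a polynomial. If $j\ge3$, its derivative $(\partial_1h)E+h\,\partial_1$ must also have this form, so $h=0$. By linear invariance, $\mathfrak h_2$ is zero or consists of all the fields $\langle b,y\rangle y$.

Let $G_0\subset G$ be generated by the flows of $\mathfrak h$ together with Sim in case (i), or Diag in case (ii). According as $\mathfrak h_2$ vanishes or not, $G_0$ is Diag or Frac in (a), Sim or Möb in (b), and Aff or Proj in (c). It remains to show that every $T\in G$ belongs to $G_0$.

After composing with translations, we may assume that $T$ is a diffeomorphism near $0$ and fixes $0$. The matrix $T'(0)$ normalizes $\mathfrak h_1$. It is therefore a monomial matrix in (a) and a similarity in (b), and in all three cases it belongs to $G_0$. Composing with its inverse, we obtain
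$$T(y)=y+q(y)+O(|y|^3),$$
with $q$ homogeneous of degree two. Then $T^*E=E-q+O(|y|^3)$. This field belongs to $\mathfrak h$, so $T^*E=E-q$ and $q\in\mathfrak h_2$.

Composing with the time-one flow of $-q$, which lies in $G_0$, we may assume that $q=0$. Now $T^*E=E$, that is, $T'(y)y=T(y)$ near $0$. So $T$ is homogeneous of degree one near $0$, with $T'(0)=I$. It is thus the identity near $0$ and, being rational, everywhere. ■

**Remark 4.1** The coordinate system of Section 2.3 is as short as possible for Proj. The projective maps fixing $d+1$ points in general position have unbounded derivatives at these points. The last step in the proof of Theorem 3.1 therefore shows that a projectively equivariant estimate from fewer than $d+2$ observations has infinite divergence a.s.

## 5 Concluding Remarks

1) Among estimates which are equivariant under translations and dilations, the boundary is sharp. Equivariance under the maps (2.3) is compatible with consistency for each fixed $k$. Each of the following requirements forces $D(f,f_n)=\infty$ a.s. for all $f$ and $n$: the maps (2.3) for all $k$ at once; the maps (2.3) for $k=2$ together with rotations; the single map $y_1\mapsto y_1^3$; and, for $d\ge2$, the affine maps together with one inversion.

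2) Randomization does not enlarge the list of groups. If a randomized estimate is equivariant in conditional distribution, its conditional mean is an equivariant estimate. The hypothesis of Theorem 3.1 is used only through the relation $f\ll f_n$, and this relation passes to the conditional mean on a set of samples of positive probability.

3) The minimax cost of equivariance is a fixed number of observations. In the proof of Theorem 2.2, one may replace $\tilde f_n$ by any estimate from $n$ observations. Conditioning on $\alpha$ shows that the resulting equivariant estimate, from $n+n_0$ observations, has no larger maximal risk over any class of densities invariant under the maps $\alpha(x)$. For Proj the cost is at most $d+2$ observations.

4) Theorem 3.1 does not cover estimates whose divergence is always infinite, such as those supported by the convex hull of the sample. We have not determined whether the same classification holds when only consistency in total variation is required.
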